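\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\realloc}{\textsc{Good-Bounded $\beta$-Reformability}\xspace}
\newcommand{\reallocEFX}{\textsc{Good-Bounded EFX-Reformability}\xspace}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\load}{load}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}}

\title{Reallocating Goods among Many Agents of Few Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a given allocation of indivisible goods among agents with additive
valuations be made fair by moving at most $k$ goods? Bredereck et al.\ showed
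that, for EF, EF1 and EFX, this question is fixed-parameter tractable in the
number of agents plus the largest value $v_{\max}$ of a good. We replace the
number of agents by the number $\tau$ of distinct valuation functions. For EF
and EF1 we give an algorithm that runs in time
$2^{(\tau+v_{\max})^{O(\tau)}}$ times a polynomial, for any number of agents
and any budget. Under the Exponential Time Hypothesis this is optimal up to
the constant in the top exponent, even for binary valuations. For EFX, with
zero-valued goods counted, the same parameterization is $W[1]$-hard; it
becomes tractable when $k$ is added to the parameter.
\end{abstract}

\section{Introduction}

When indivisible goods are divided from scratch, an allocation that is
envy-free up to one good (EF1) can be found in polynomial time~\cite{LMMS}.
The task changes when the goods already have owners and only a few of them may
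be moved. Yuen et al.~\cite{YIKS} studied such repairs by exchanges, and
Chandramouleeswaran et al.~\cite{CNR} by sequences of transfers.

Recently, Bredereck, Deltl, Inamdar, Jain, Pandey and Sun~\cite{BDIJPS}
measured a repair by the number of goods that change hands. They considered
envy-freeness (EF), EF1, and envy-freeness up to any good (EFX). Their central
algorithmic result is that all three problems are fixed-parameter tractable
(FPT) in the number $n$ of agents plus the largest value $v_{\max}$, with a
doubly exponential running time. For an unbounded number of agents, they give
polynomial-time algorithms when the valuations are both identical and binary.

In this paper, we study a setting that contains both cases. There may be
arbitrarily many agents, each with her own initial bundle, but they have only
$\tau$ distinct valuation functions. For example, a computing center may serve
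thousands of users whose needs fall into a handful of profiles. We always have
$\tau\le n$, and identical binary valuations are the case $\tau=v_{\max}=1$.

\paragraph{Formal Model.}
The problem, for $\beta\in\{\mathrm{EF},\mathrm{EF1},\mathrm{EFX}\}$, is the
one introduced in~\cite{BDIJPS}.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\realloc\par\smallskip
\textbf{Input:} Agents $a_1,\dots,a_n$, a set $G$ of $m$ goods, additive
valuations $v_j\colon G\to\Z_{\ge0}$, an allocation $\sigma$, and a budget
$k$.\par
\textbf{Question:} Is there a $\beta$-allocation in which at most $k$ goods
have a different owner than in $\sigma$?
\end{minipage}}
\end{center}

\paragraph{Our Contribution.}
Write $V=v_{\max}$. Our main result is that the problem is solvable for EF and
EF1 in time
\[
  2^{(\tau+V)^{O(\tau)}}\cdot(n+m)^{O(1)}
\]
[Theorem~\ref{thm:fpt}]. So for these two notions the number of agents can be
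removed from the parameter. Neither $\tau$ nor $V$ can be removed as well,
since the problem is NP-hard for identical valuations and for binary
valuations~\cite{BDIJPS}.

We then determine the parameter dependence. Under the Exponential Time
Hypothesis (ETH), the top exponent $O(\tau)$ cannot be replaced by $\tau/1000$
[Theorem~\ref{thm:eth}]. For binary valuations the optimal dependence is
therefore $2^{2^{\Theta(\tau\log\tau)}}$ under ETH, although there are only
$2^\tau$ kinds of goods.

For EFX the number of agents cannot be removed, unless $\mathrm{FPT}=W[1]$. The
problem is $W[1]$-hard in $\tau$ for binary valuations, and $W[1]$-hard in $V$
for $\tau\le4$ [Theorem~\ref{thm:efx}]. This separates EFX from EF, which have
the same complexity status in all cases classified in~\cite{BDIJPS}. For all
three notions the problem is polynomial for fixed $\tau$ and $V$, and FPT in
$\tau+V+k$ [Theorem~\ref{thm:dp}].

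The gain of Theorem~\ref{thm:fpt} lies in the parameter; it gives no speed-up
when $\tau=n$. For that case we note that a theorem of Rohwedder~\cite{Roh}
yields a singly exponential bound [Observation~\ref{obs:n}].
Table~\ref{tab} collects the results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Fairness} & $n+V$ & $\tau+V+k$ & $\tau+V$\\
\midrule
EF, EF1 & FPT~\cite{BDIJPS} & FPT [Thm~\ref{thm:dp}]
  & FPT, $2^{(\tau+V)^{O(\tau)}}$ [Thm~\ref{thm:fpt}]\\
 & & & no $2^{(\tau+V)^{\tau/1000}}$ under ETH [Thm~\ref{thm:eth}]\\
\midrule
EFX & FPT~\cite{BDIJPS} & FPT [Thm~\ref{thm:dp}]
  & XP [Thm~\ref{thm:dp}], $W[1]$-hard [Thm~\ref{thm:efx}]\\
\bottomrule
\end{tabular}
\caption{Parameterized complexity of \realloc, with polynomial factors
omitted. Here $\tau$ is the number of distinct valuations and $V=v_{\max}$.}
\label{tab}
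\end{table}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\N=\Z_{\ge0}$. For a real $x$, put
$x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The norm $\|\cdot\|$ is the maximum norm.
For vectors, $y\sqsubseteq z$ means that each $y_l$ lies between $0$ and
$z_l$.

\runin{Model.}
An allocation is a partition of $G$ into $n$ bundles, one per agent. We denote
the distinct valuations by $u_1,\dots,u_\tau$, and the \emph{type} of $a_j$ is
the index $\iota(j)$ with $v_j=u_{\iota(j)}$. The \emph{kind} of a good $g$ is
the vector $(u_1(g),\dots,u_\tau(g))$. There are $T=(V+1)^\tau$ possible
kinds. We write $u_{ip}$ for the value of kind $p\in[T]$ under $u_i$, and
$c_{jp}$ for the number of goods of kind $p$ in $\sigma_j$. We may assume
$V\ge1$ and $1\le k\le m$.

\runin{Fairness.}
The \emph{load} of a nonempty bundle $S$ under a valuation $u$ is
\[
 \load_u(S)=u(S)\ \ \text{(EF)},\qquad
 \min_{g\in S}u(S\setminus\{g\})\ \ \text{(EF1)},\qquad
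 \max_{g\in S}u(S\setminus\{g\})\ \ \text{(EFX)},
\]
and the empty bundle has load $0$. The load is at most $u(S)$ and does not
decrease when goods are added. An allocation $\sigma'$ is a
\emph{$\beta$-allocation} if $v_j(\sigma'_j)\ge\load_{v_j}(\sigma'_{j'})$ for
all $j,j'$. As in~\cite{BDIJPS}, the maximum for EFX includes goods of value
zero.

\begin{lemma}\label{lem:thr}
An allocation $\sigma'$ is a $\beta$-allocation if and only if there are
\emph{thresholds} $\mu\in\Z^\tau$ with
\begin{equation}\label{eq:thr}
 \load_{u_i}(\sigma'_j)\le\mu_i\quad\text{and}\quad
 v_j(\sigma'_j)\ge\mu_{\iota(j)}\qquad\text{for all }i\in[\tau],\ j\in[n].
\end{equation}
In that case one can take $\mu_i=\min\{v_j(\sigma'_j):\iota(j)=i\}$.
\end{lemma}

\begin{proof}
Both conditions say that, for each $i$, no load under $u_i$ exceeds the
smallest value that an agent of type $i$ has for her own bundle.
\end{proof}

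\runin{Parameterized Complexity.}
We use the classes FPT, XP and $W[1]$ as in~\cite{book}. ETH states that, for
some $s>0$, \textsc{3-SAT} with $\nu$ variables has no $O(2^{s\nu})$-time
algorithm~\cite{IP}. \textsc{Multicolored Clique} with $q$ colors and $N$
vertices is $W[1]$-hard in $q$, and under ETH it has no $f(q)N^{o(q)}$-time
algorithm for any computable $f$~\cite{book}.

\runin{Integer Linear Programming.}
We use the following published facts.
\begin{enumerate}
\item[(F1)] Feasibility of a mixed-integer linear program with $p$ integer
variables is decidable in time $2^{p^{O(1)}}$ times a polynomial in its
encoding length~\cite{Len,Kan}.
\item[(F2)] Consider an $n$-fold system $\sum_jEx_j=b_0$, $B_jx_j=b_j$
$(j\in[n])$ with bounded integer variables. If $E$ and the $B_j$ have at most
$t\ge2$ rows and columns and integer entries of absolute value at most
$\Delta$, then feasibility is decidable in time $(t\Delta)^{O(t^3)}$ times a
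polynomial in the encoding length~\cite{EHK}.
\item[(F3)] If a rational polyhedron contains an integer point, then the
convex hull of its integer points is a polyhedron with the same recession
cone~\cite[Chapter~16]{Sch}.
\item[(F4)] Let $B$ be an integer matrix with $t$ columns whose
subdeterminants have absolute value at most $\delta\ge1$. Every real $z$ with
$Bz=0$ is a sum of at most $t$ vectors $\alpha_lc_l\sqsubseteq z$, where
$\alpha_l\ge0$, $c_l\in\Z^t$, $Bc_l=0$ and $\|c_l\|\le\delta$~\cite{CGST}.
\item[(F5)] (Shapley--Folkman~\cite{Starr}.) For sets $Y_j\subseteq\R^t$,
every point of $\sum_j\conv Y_j$ is a sum of points $y_j\in\conv Y_j$ such
that $y_j\in Y_j$ for all but $t$ indices.
\item[(F6)] (Steinitz lemma~\cite{GS}.) Vectors in $\R^t$ that have norm at
most $r$ and sum to zero can be ordered so that every prefix sum has norm at
most $tr$.
\end{enumerate}

\runin{Comparison to previous work.}
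The parameter $n+v_{\max}$ was used for fair allocation without an initial
assignment in~\cite{BKKN}. For the smaller parameter $\tau+V$,
Lemma~\ref{lem:thr} lets us write the EF and EF1 problems as 4-block integer
programs. Such programs were recently shown to be FPT by Kouteck\'y, Lassota
and Ligthart~\cite{KLL} and by Jansen, Ohnesorge and Wambsganz~\cite{JOW}.
Given our formulation, membership in FPT can also be deduced from their
theorems. However, under ETH a general bound must be doubly exponential in the
block dimensions~\cite{JKL}, and our blocks have dimension exponential in
$\tau$. To avoid a third exponential, we give a direct algorithm whose cost is
governed by the subdeterminants of the blocks. Its use of residue classes
follows Cslovjecsek et al.~\cite{CKLPP}, Eisenbrand and Rothvoss~\cite{ER},
and Ligthart~\cite{Lig}.

\section{Parameterized Hardness}

In both reductions, $V$ is an upper bound on the values that we use. A
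\emph{private good} of a valuation has value $1$ under that valuation and $0$
under all others.

\subsection{EF and EF1}

We encode a truth assignment in the residues of a few thresholds modulo many
primes. Chinese remaindering was used in this way for two-stage integer
programs by Jansen, Klein and Lassota~\cite{JKL}. To reach primes of size
$(\tau V)^{\Omega(\tau)}$, we first multiply by large constants using few
equations with small coefficients. The construction is in the spirit of the
ill-conditioned matrices of Alon and V\~u~\cite{AV}.

\begin{lemma}\label{lem:mult}
Let $\ell\ge2$ be a power of two and let $1\le p<(\ell V)^\ell$. One can
construct $3\ell$ homogeneous linear equations with coefficients in
$\{-V,\dots,V\}$, in a variable $q$ and $3\ell$ further variables, that have
exactly one solution for each $q\in\Z$. This solution is integral, has norm at
most $\ell p|q|$, and gives a designated variable the value $pq$.
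\end{lemma}

\begin{proof}
Let $H$ be the Sylvester--Hadamard matrix of order $\ell$. Its entries are
$\pm1$, and $H^2=\ell I$. Write $p$ with $\ell$ digits in base $\ell V$, most
significant first, and write the $i$th digit as $\sum_{j\in[\ell]}d_{ij}$ with
$d_{ij}\in\{0,\dots,V\}$. In the variables $q_i,w_i,x_i$ $(i\in[\ell])$, take
the equations
\[
 q_i=q,\qquad w_i=(Hx)_i,\qquad x_i=V(Hw)_{i-1}+\sum_jd_{ij}q_j,
\]
where $(Hw)_0=0$. Since $Hw=\ell x$, the last family is Horner's rule for
$pq$. It determines $x$, with $x_\ell=pq$ and $\|x\|\le p|q|$. Hence
$\|w\|\le\ell p|q|$.
\end{proof}

\begin{theorem}\label{thm:eth}
Assume ETH, let $\beta\in\{\mathrm{EF},\mathrm{EF1}\}$, and let $c$ be any
constant. Then \realloc cannot be solved in time
$O\bigl(2^{(\tau+V)^{\tau/1000}}(n+m)^c\bigr)$. This holds
\textup{(a)} for binary valuations, and also \textup{(b)} when $\tau$ is
bounded by a constant depending only on $c$.
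\end{theorem}

\begin{proof}
We reduce from \textsc{3-SAT}. Let the formula have at least one clause and
$\nu$ variables, with $\nu$ large. Let $d\ge2$ be a constant. Let $\ell\ge d$
be a power of two and let $V$ satisfy $(\ell V)^\ell>\nu^2$. We choose
$d,\ell,V$ at the end.

\runin{From clauses to linear systems.}
Split the variables into at most $2\nu/\log_2\nu$ groups of size at most
$\log_2\nu$. Give each group its own prime in $[\nu,\nu^2]$, and distribute
the groups evenly among the indices $a\in[d]$. A vector $\zeta\in\Z^d$ encodes
an assignment: a group with index $a$ and prime $p$ reads its truth values
from the lowest bits of $\zeta_a\bmod p$. By the Chinese remainder theorem,
every assignment is encoded by some $\zeta\in[0,Z]^d$, where
$Z\le\nu^22^{4\nu/d}$ is the largest product of the primes of one index.

Consider a clause whose three literals belong to groups with indices $a_s$ and
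primes $p_s$, for $s=1,2,3$. For every triple of residues $r_s\in[0,p_s-1]$
that makes the respective literals false, form the system
\[
 y_a=\zeta_a\ \ (a\in[d]),\qquad
 y_{a_s}-e_s-p_sq_s=r_s\ \ (s=1,2,3),\qquad e_1+e_2+e_3-e_0=0.
\]
Here each product $p_sq_s$ is realized by Lemma~\ref{lem:mult}. Put
$U=3\ell\nu^2Z$. The bounds are $0\le e_s\le p_s-1$ and $1\le e_0\le U$, and
all other variables lie in $[-U,U]$. If the system has an integer solution,
then the congruences $\zeta_{a_s}\equiv r_s\pmod{p_s}$ do not all hold. For
$\zeta\in[0,Z]^d$ the converse is true as well. Thus a satisfiable formula has
a $\zeta\in[0,Z]^d$ for which all systems are solvable, and an unsatisfiable
formula has no such $\zeta\in\Z^d$.

There are $\nu^{O(1)}$ systems. Each has the form $\Gamma y=b+(\zeta,0)$, with
$d+9\ell+4$ rows, $t=d+9\ell+7$ variables, and $0\le b_i\le U$.

\runin{From linear systems to bundles.}
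We use one \emph{coordinate} for each row index and one \emph{counter}
coordinate for each variable index. The first $d$ rows are the \emph{free}
coordinates. Put $V_i=1$ for free coordinates and counters, and $V_i=V$ for
the other rows. Put $F=8tUV$ and $\Lambda=2tU+F$.

For each system we create a bundle of \emph{data goods}. Each data good $g$
has an entry $g_i\in\{0,\dots,V_i\}$ in every coordinate.
\begin{itemize}
\item For a variable $y_l$ with bounds $[\underline y,\overline y]$, there are
$U+\overline y$ goods with row entries $(\Gamma_{il})_+$ and $U-\underline y$
goods with row entries $(\Gamma_{il})_-$. They have entry $1$ in counter $l$
and $0$ in the other counters.
\item There are $F$ \emph{constant goods}, which are zero in all counters and
whose entries in row $i$ sum to $F/2-b_i-U\sum_l|\Gamma_{il}|$. One of them is
zero everywhere, one has entry $V_i$ in every row $i$, and the rest have
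entries in $\{0,1\}$. This is possible because the required sum lies in
$[2tUV,F/2]$.
\end{itemize}
Define targets $\kappa_i=2U$ for counters, $\kappa_i=F/2+\zeta_i$ for free
coordinates, and $\kappa_i=F/2$ for the other rows. We claim that
\begin{equation}\label{eq:star}
 \text{the system is solvable for $\zeta$}\iff
 \text{some $\Lambda$ goods of its bundle sum to $\kappa$.}
\end{equation}
Indeed, a set of $\Lambda$ goods meets the counter targets exactly if it
contains all constant goods and $2U$ goods of each variable. For variable $l$
these split as $U+y_l$ and $U-y_l$, with $y_l$ within its bounds. The sum in
row $i$ is then $(\Gamma y)_i-b_i+F/2$, which proves~\eqref{eq:star}.

\runin{The instance.}
Each coordinate $i$ has two valuations, given on data goods by
$u_i^+(g)=g_i$ and $u_i^-(g)=V_i-g_i$. A further valuation $u^0$ gives value
$1$ to every data good. We also use the zero valuation. Let $\chi=0$ for EF
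and $\chi=1$ for EF1. The agents are as follows.
\begin{itemize}
\item Each system has $d+1$ \emph{workers} with valuation $u^0$, each holding
a copy of its bundle. Let $N$ be the total number of data goods, and set
$k=N\Lambda+d(\Lambda-2\chi)$.
\item Each coordinate $i$ has two \emph{observers}, with valuations $u_i^+$
and $u_i^-$. If $i$ is free, they hold nothing. Otherwise they hold
$\kappa_i-\chi V_i$ and $V_i\Lambda-\kappa_i-\chi V_i$ private goods of their
own valuations, respectively.
\item There are $N$ \emph{collectors} with valuation $u^0$ and empty bundles.
\item There are $k+1$ \emph{holders} with the zero valuation, each holding
$\Lambda+\chi$ private goods of $u^0$.
\item For $u^0$ and for each valuation of a free coordinate, there are $k$
\emph{suppliers} with the zero valuation, each holding one private good of it.
\end{itemize}
We have $\tau\le4d+36\ell+24\le64\ell$. The instance is built in time
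$(\nu\ell VZ)^{O(1)}$. We show that it is a yes-instance if and only if the
formula is satisfiable.

$(\Rightarrow)$ Consider a $\beta$-allocation reached by at most $k$ moves.
Some holder loses no good, so her load under $u^0$ is at least $\Lambda$.
Hence every worker and every collector ends with value at least $\Lambda$. In
particular, the collectors receive at least $N\Lambda$ goods.

Let $e$ be the smallest number of goods received by a worker. That worker
keeps at least $\Lambda-e$ data goods. For a free coordinate $i$, the two
valuations are binary and add up to $1$ on each data good. So the two
observers of $i$ together receive at least $\Lambda-e-2\chi$ goods. The total
number of moves is thus at least
\[
 N\Lambda+d(\Lambda-e-2\chi)+(d+1)e=k+e.
\]
Therefore $e=0$ and all these estimates are tight. Workers and observers of
non-free coordinates receive nothing, and the observers of each free
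coordinate receive exactly $\Lambda-2\chi$ goods.

For free $i$, define $\zeta_i$ so that the observer with valuation $u_i^+$
receives $\kappa_i-\chi$ goods. The final bundle $S$ of any worker is a subset
of her initial bundle, has $|S|\ge\Lambda$, and satisfies
\[
 u_i^+(S)\le\kappa_i,\qquad u_i^-(S)\le V_i\Lambda-\kappa_i
\]
for every coordinate $i$. The left-hand sides add up to $V_i|S|$. So
$|S|=\Lambda$ and $S$ sums to $\kappa$. By~\eqref{eq:star}, all systems are
solvable for $\zeta$, and the formula is satisfiable.

$(\Leftarrow)$ Take $\zeta\in[0,Z]^d$ for which all systems are solvable. Each
worker keeps the $\Lambda$ goods given by~\eqref{eq:star}. The other data
goods go to distinct collectors, and the suppliers fill every collector up to
$\Lambda$ goods with private goods of $u^0$. They also give the observers of
each free coordinate $i$ exactly $\kappa_i-\chi$ and $\Lambda-\kappa_i-\chi$
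private goods. This takes $k$ moves.

Under $u^0$, workers and collectors have value $\Lambda$, and no load exceeds
$\Lambda$. Now consider an observer of coordinate $i$. Every worker keeps a
good of value $V_i$ to her, so the worker's load equals the observer's own
value. Her own value is at least $V_i$, and the bundle of any other agent who
is not a worker is worth at most $V_i$ to her. Hence the allocation is a
$\beta$-allocation.

\runin{Choice of parameters.}
For (a), take $V=1$ and the least power of two $\ell$ with $\ell^\ell>\nu^2$.
For (b), take the least power of two $\ell\ge d$ and the least $V$ with
$(\ell V)^\ell>\nu^2$. In both cases, for large $\nu$, we have $\ell\ge d$ and
$(\ell V/2)^{\ell/2}\le\nu^2$. Consequently,
\[
 (\tau+V)^\tau\le(65\ell V)^{64\ell}\le(\ell V/2)^{128\ell}\le\nu^{512}.
\]
An algorithm as in the statement would decide the formula in time
$2^{o(\nu)+O((c+1)\nu/d)}$, with an absolute constant in the $O$-term. For
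large enough $d$ this contradicts ETH.
\end{proof}

\subsection{EFX}

Under EFX, receiving a single good can force an agent to give up her whole
bundle. This lets us select among large vectors.

\begin{theorem}\label{thm:efx}
\reallocEFX is $W[1]$-hard parameterized by $\tau$ for binary valuations, and
$W[1]$-hard parameterized by $v_{\max}$ for $\tau\le4$. Under ETH, for every
fixed $V\ge1$ and every computable $f$, the instances with $v_{\max}\le V$
cannot be solved in time $f(\tau)\,(n+m)^{(V+1)^{\tau/5}}$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Multicolored Clique} with $q$ colors and vertex set
$[N]$, where $N\ge2$. We start with the standard encoding as a
multidimensional subset sum problem. There is a counter for each color and for
each unordered pair of colors, and a coordinate for each ordered pair. This
makes $d\le2q^2$ coordinates. A vertex $x$ of color $c$ gives a vector with
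$1$ in counter $c$ and $x$ in every coordinate $(c,c')$. An edge $xy$ with
colors $c,c'$ gives a vector with $1$ in counter $\{c,c'\}$, with $N-x$ in
$(c,c')$, and with $N-y$ in $(c',c)$. All other entries are zero. The target
$b$ is $1$ in the counters and $N$ elsewhere. A subset of the vectors sums to
$b$ exactly if it consists of the vertices and edges of a multicolored clique.

Let $K$ be the number of vectors. Add $K$ zero vectors, replace every vector
$a$ by $(a,N\mathbf1-a)$, and put $b'=(b,KN\mathbf1-b)$. Each of the $2K$
vectors now has entry sum $\Lambda=dN$, and $b'$ has entry sum $K\Lambda$. So
a multicolored clique exists if and only if some $K$ of the vectors have a sum
that is at most $b'$ in every coordinate.

Let $h$ be least with $(V+1)^h\ge2d$, and fix distinct labels
$\lambda_1,\dots,\lambda_{2d}\in\{0,\dots,V\}^h$. We use valuations
$u_0,u_1,\dots,u_{2h}$ and $u_*$. A \emph{cargo good} with label $\lambda_p$
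has value $1$ under $u_0$, values $(\lambda_p,V\mathbf1-\lambda_p)$ under
$u_1,\dots,u_{2h}$, and value $0$ under $u_*$. Set $k=K(\Lambda+1)$,
$\mu_0=\Lambda-1$, and $\mu_i=V\Lambda$ for $i\in[2h]$. A \emph{full bundle}
consists of $\mu_i$ private goods of $u_i$ for each $i=0,\dots,2h$, together
with $k+1$ goods that are worthless to everyone. The agents are as follows.
\begin{itemize}
\item Each vector $a$ has a \emph{carrier} with valuation $u_*$, who holds
$a_p$ cargo goods with label $\lambda_p$ for every $p$.
\item Each $p\in[2d]$ has $b'_p$ \emph{receivers} with valuation $u_*$. Each
holds a full bundle from which $u_i(g)$ private goods of $u_i$ have been
removed for every $i$, where $g$ is a cargo good with label $\lambda_p$.
\item Each $i\in\{0,\dots,2h\}$ has $k+1$ \emph{observers} with valuation
$u_i$ and a full bundle.
\end{itemize}
One observer also holds $K$ \emph{tokens}, which are private goods of $u_*$.
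We show that this is a yes-instance if and only if $K$ suitable vectors exist.

$(\Rightarrow)$ Consider an EFX allocation reached by at most $k$ moves. One
of the $2K$ carriers gets no token and has value $0$. Hence every token forms
a bundle on its own. Every receiver and observer keeps a worthless good, so
the tokens go to $K$ distinct carriers, who give up all their cargo. This uses
all $k$ moves.

For each $i$, some observer with valuation $u_i$ receives nothing, so every
load under $u_i$ is at most $\mu_i$. A released cargo good cannot go to an
observer or to one of the other carriers, because the load under $u_0$ would
reach $\Lambda$. For the same reason, a receiver takes at most one cargo good.
If a receiver of $p$ takes a good with label $\lambda_{p'}$, then
$\lambda_{p'}\le\lambda_p$ and
$V\mathbf1-\lambda_{p'}\le V\mathbf1-\lambda_p$, so $p'=p$. Thus the vectors
of the $K$ emptied carriers sum to at most $b'$.

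$(\Leftarrow)$ Give the tokens to the carriers of the $K$ chosen vectors, and
send their cargo to distinct receivers with the right labels. This takes $k$
moves. Condition~\eqref{eq:thr} holds with thresholds $\mu_0,\dots,\mu_{2h}$
and threshold $0$ for $u_*$.

The instance has size polynomial in $N$, $q$ and $V$, and $\tau\le2h+2$.
Taking $V=1$ gives the first claim. Taking $V=2d-1$ gives $h=1$ and the second
claim. For fixed $V$ we have $(V+1)^{\tau}=O(d^2)=O(q^4)$, so
$(V+1)^{\tau/5}=o(q)$, which gives the last claim.
\end{proof}

\section{Parameterized Algorithms}

We now prove the main result.

\begin{theorem}\label{thm:fpt}
For $\beta\in\{\mathrm{EF},\mathrm{EF1}\}$, \realloc is solvable
deterministically in time $2^{(\tau+V)^{O(\tau)}}\cdot(n+m)^{O(1)}$.
\end{theorem}

For fixed thresholds the problem is an $n$-fold system. Trying all thresholds
would cost a factor $(mV+1)^\tau$, which is too much. We show that one
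candidate per residue class modulo a suitable number $W$ suffices, and that a
relaxation with $\tau$ integer variables finds it.

\runin{The integer program.}
Let $\chi=0$ for EF and $\chi=1$ for EF1. For each kind $p$, agent $a_j$ has
variables $h_{jp},g_{jp},r_{jp}\in\N$, which count the goods she finally
holds, gives away, and receives. Variables $w_{jip}\in\N$ select the good of
her bundle that type $i$ disregards, and $f_j\in\N$ absorbs unused budget.
Her constraints are
\begin{alignat}{2}
 h_{jp}+g_{jp}-r_{jp}&=c_{jp} &\qquad&\forall\,p\in[T],\tag{balance}\\
 w_{jip}&\le h_{jp}&&\forall\,i\in[\tau],\ p\in[T],\tag{witness}\\
 \textstyle\sum_pw_{jip}&\le\chi&&\forall\,i\in[\tau],\tag{select}\\
 \textstyle\sum_pu_{ip}(h_{jp}-w_{jip})&\le\mu_i&&\forall\,i\in[\tau],
   \tag{load}\\
 \textstyle\sum_pu_{\iota(j)p}\,h_{jp}&\ge\mu_{\iota(j)}.&&\tag{value}
\end{alignat}
The agents are linked by $\sum_j(g_{jp}-r_{jp})=0$ for all $p$, and by
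$\sum_j(f_j+\sum_pg_{jp})=k$. Give every inequality a slack variable, and
collect the variables of $a_j$ in a vector $x_j\in\N^t$, where $t=O(\tau T)$.
The program then reads
\begin{equation}\label{eq:ip}
 B_jx_j=b_j+C_j\mu\quad(j\in[n]),\qquad \sum_jEx_j=b_0 .
\end{equation}
All data are integral. Each $B_j$ has $s\le t$ rows and full row rank. The
matrix $E$ has at most $t$ rows and entries in $\{0,\pm1\}$. We call
$\mu\in\Z^\tau$ \emph{feasible} if~\eqref{eq:ip} has a solution with all
$x_j\in\N^t$.

\begin{lemma}\label{lem:model}
The instance is a yes-instance if and only if some $\mu$ is feasible. In every
solution, all entries of $\mu$ and of the $x_j$ lie in $[0,mV]$. Every
subdeterminant of $B_j$ has absolute value at most
$\delta=\bigl((2\tau+1)(\tau+2)V\bigr)^{2\tau+1}$.
\end{lemma}

\begin{proof}
For given counts $h_{jp}$, the last four families of constraints can be
satisfied exactly if the corresponding bundles satisfy~\eqref{eq:thr}. So a
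reallocation that answers the instance gives a solution, by
Lemma~\ref{lem:thr}. Conversely, a solution has $\sum_jh_{jp}=\sum_jc_{jp}$
for every kind. Its counts can be realized by moving
$\sum_{j,p}(c_{jp}-h_{jp})_+\le\sum_{j,p}g_{jp}\le k$ goods. The range of the
entries follows from $\sum_{j,p}h_{jp}=m$, from $k\le m$, and from (load) and
(value).

Call the rows (balance) and (witness) \emph{sparse}. They form one block of
$\tau+1$ rows per kind, and different blocks use disjoint columns. In a block,
the column of $h_{jp}$ has entries $\pm1$, and all other columns are signed
unit vectors. Hence the sparse rows form a totally unimodular matrix.

A nonsingular square submatrix of $B_j$ can be arranged as
$\left(\begin{smallmatrix}X&X'\\Y&Y'\end{smallmatrix}\right)$, where the top
rows are its sparse rows and $X$ is nonsingular. Its determinant is
$\pm\det(Y'-YX^{-1}X')$. By total unimodularity, $X^{-1}X'$ has entries in
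$\{0,\pm1\}$. By the block structure, each of its columns has at most $\tau+1$
nonzero entries. So $Y'-YX^{-1}X'$ has order at most $2\tau+1$ and entries of
absolute value at most $(\tau+2)V$.
\end{proof}

We fix the numbers
\[
 L=\delta!,\qquad M=3t\delta L,\qquad M'=2tM,\qquad\gamma=t^3\delta,\qquad
 W=RM',
\]
where $R$ is the least power of two with $R\ge(4\gamma t+1)^t$. The next lemma
says that a change of one agent's variables can be halved whenever its effect
on the right-hand side is sufficiently divisible.

\begin{lemma}\label{lem:half}
Let $B$ be an integer matrix of full row rank, with $s$ rows, at most $3t$
columns, and subdeterminants of absolute value at most $\delta$. If $z$ is
integral and $Bz=2v$ with $v\in M\Z^s$, then $By=v$ for some integral
$y\sqsubseteq z$.
\end{lemma}

\begin{proof}
By changing signs of columns, assume $z\ge0$. Let $\tilde z$ be $z$ rounded
down to multiples of $L$. By Cramer's rule, every vertex of the polytope
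$\{y:By=v,\ 0\le y\le\tilde z\}$ is integral, since $v$ and $\tilde z$ are
divisible by every nonzero subdeterminant. It remains to show that the
polytope is nonempty.

Suppose it is empty, and let $B^l$ denote the columns of $B$. By separation,
some $\theta\in\R^s$ satisfies
\begin{equation}\label{eq:sep}
 \theta\cdot v>\sum_l\tilde z_l\,(\theta\cdot B^l)_+ .
\end{equation}
The hyperplanes $\theta\cdot B^l=0$ divide $\R^s$ into pointed cones, and on
each cone both sides of~\eqref{eq:sep} are linear. So we may take $\theta$ on
an extreme ray. Such a ray is orthogonal to $s-1$ independent columns, so we
may take $\theta$ to be their cofactor vector, up to sign. Then $\theta$ is
integral and $|\theta\cdot B^l|\le\delta$ for all $l$. The right-hand side
of~\eqref{eq:sep} is nonnegative, and it is at least
$\theta\cdot Bz-3t\delta L=2\,\theta\cdot v-M$. Hence $0<\theta\cdot v<M$,
which contradicts $v\in M\Z^s$.
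\end{proof}

For $b\in\Z^s$, put $P_j(b)=\conv\{x\in\N^t:B_jx=b\}$. On a residue class,
these integer hulls are slices of a single polyhedron. Statements of this kind
are due to Eisenbrand and Rothvoss~\cite{ER} and Ligthart~\cite{Lig}. We prove
a version with the explicit modulus $M'$. The last step of the proof follows
the idea of mediated simplices~\cite{PR}.

\begin{lemma}\label{lem:hull}
For $b\in\Z^s$, let
$Q_j(b)=\conv\{x\in\N^t:B_jx\equiv b\pmod{M'}\}$. Then
$P_j(b)=\{x\in Q_j(b):B_jx=b\}$.
\end{lemma}

\begin{proof}
The inclusion from left to right is clear. Let $\bar x\in Q_j(b)$ satisfy
$B_j\bar x=b$. We may replace $B_j$ by $B=(B_j\mid I\mid-I)$ and pad $\bar x$
with zeros. This keeps the bound on subdeterminants, and nonnegative vectors
that average to $\bar x$ vanish in the new coordinates. Write $P(b')$ for the
integer hulls defined by $B$. They are nonempty for all $b'\in\Z^s$, so by
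(F3) they are polyhedra with a common recession cone.

Suppose $\bar x\notin P(b)$. Then there is a vector $\pi$ such that
$f(b')=\min\{\pi\cdot x:x\in P(b')\}$ is finite for all $b'\in\Z^s$ and
$\pi\cdot\bar x<f(b)$. We first show that
\begin{equation}\label{eq:mid}
 2f(b')\le f(b'+v)+f(b'-v)\qquad\text{for all }b'\in\Z^s,\ v\in M\Z^s.
\end{equation}
Let $x^\pm$ be integral minimizers for $b'\pm v$. Lemma~\ref{lem:half} gives
an integral $y\sqsubseteq x^+-x^-$ with $By=v$. Both $x^-+y$ and $x^+-y$ lie
in $P(b')$, and their sum is $x^++x^-$. This proves~\eqref{eq:mid}.

Since $\bar x\in Q_j(b)$, there is a convex combination
$b=\sum_l\lambda_lb^l$ with $b^l\equiv b\pmod{M'}$ and
$\sum_l\lambda_lf(b^l)\le\pi\cdot\bar x<f(b)$. By passing to a basic optimal
solution of the linear program in the weights, we may assume that the $b^l$
are affinely independent. Let $\Sigma$ be the simplex they span. Subtract an
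affine function from $f$ so that the result $\varphi$ vanishes at every $b^l$.
Then $\varphi(b)>0$, and $\varphi$ satisfies~\eqref{eq:mid}.

Let $b^*$ be the lexicographically largest maximizer of $\varphi$ on the
finite set $\Sigma\cap(b+M\Z^s)$. It is not a vertex of $\Sigma$. We find a
nonzero $v\in M\Z^s$ with $b^*\pm v\in\Sigma$. If two barycentric coordinates
of $b^*$, say $l$ and $l'$, are at least $1/(2t)$, take
$v=(b^l-b^{l'})/(2t)$. Otherwise some barycentric coordinate $l$ exceeds
$1/2$, because there are at most $t+1$ of them; then take $v=b^*-b^l$.
By~\eqref{eq:mid}, both $b^*+v$ and $b^*-v$ are maximizers. One of them is
lexicographically larger than $b^*$, a contradiction.
\end{proof}

For $x=(x_1,\dots,x_n)$, write $E(x)=\sum_jEx_j$. Fractional points can be
rounded with an error in $E(x)$ that does not depend on $n$.

\begin{lemma}\label{lem:round}
For each $j$, let $X_j$ be the set of integer solutions of a system
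$B_jx=b'_j$ within given, possibly infinite, lower and upper bounds. If
$\bar x_j\in\conv X_j$ for all $j$, then there are $x_j\in X_j$ with
$\|E(x)-E(\bar x)\|\le\gamma$.
\end{lemma}

\begin{proof}
Apply (F5) to the sets $EX_j$. Without changing $E(\bar x)$, we may then
assume $\bar x_j\in X_j$ for all but $t$ indices. For each remaining index,
pick any $y\in X_j$ and write $\bar x_j-y=\sum_l\alpha_lc_l$ as in (F4). The
vector $x_j=y+\sum_l\lfloor\alpha_l\rfloor c_l$ lies coordinatewise between
$y$ and $\bar x_j$, so it belongs to $X_j$. Moreover
$\|x_j-\bar x_j\|\le t\delta$, and so $\|Ex_j-E\bar x_j\|\le t^2\delta$.
\end{proof}

Call $\mu\in\Z^\tau$ \emph{fractionally feasible} if there are
$\bar x_j\in P_j(b_j+C_j\mu)$ with $E(\bar x)=b_0$. The key fact is that a
long fractional step of the thresholds implies an integral step in the same
direction. We use the Steinitz lemma as Eisenbrand and Weismantel~\cite{EW}
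do for proximity.

\begin{lemma}\label{lem:step}
Let $\mu$ be feasible, let $\xi\in\Z^\tau$, and let $\mu+W\xi$ be fractionally
feasible. Then $\mu+qM'\xi$ is feasible for some $q\in[R]$.
\end{lemma}

\begin{proof}
Let $x$ be a solution for $\mu$. Round the fractional solution for $\mu+W\xi$
by Lemma~\ref{lem:round} to a nonnegative integral $x'$, and put $z=x'-x$.
Then $B_jz_j=RM'C_j\xi$ for all $j$, and $\|E(z)\|\le\gamma$.

We halve $z$ repeatedly. Suppose $z'$ is integral, $\|E(z')\|\le2\gamma$, and
$B_jz'_j=2v^j$ with $v^j\in M\Z^s$ for all $j$. Let $X_j$ be the set of
integral $y_j\sqsubseteq z'_j$ with $B_jy_j=v^j$. It is nonempty by
Lemma~\ref{lem:half}, and it is closed under $y_j\mapsto z'_j-y_j$. So
$z'_j/2\in\conv X_j$. Lemma~\ref{lem:round} gives $y_j\in X_j$ with
$\|E(y)-E(z')/2\|\le\gamma$. Then both $E(y)$ and $E(z'-y)$ have norm at most
$2\gamma$, so we can go on with $y$ and $z'-y$.

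After $\log_2R$ rounds we have $z=z^1+\dots+z^R$, where each $z^l$ is integral
and
\[
 z^l\sqsubseteq z,\qquad B_jz^l_j=M'C_j\xi\ \ (j\in[n]),\qquad
 \|E(z^l)\|\le2\gamma .
\]
The $R+1$ integer vectors $E(z^1),\dots,E(z^R),-E(z)$ sum to zero. Order them
as in (F6). The $R+1$ nonempty prefixes have at most $(4\gamma t+1)^t\le R$
distinct sums, so two sums agree. Hence the vectors split into two nonempty
families, each with sum zero. One family omits $-E(z)$, so
$\sum_{l\in S}E(z^l)=0$ for some nonempty $S\subseteq[R]$.

The vector $x+\sum_{l\in S}z^l$ lies coordinatewise between $x$ and $x'$, so
it is nonnegative. It solves~\eqref{eq:ip} for the thresholds
$\mu+|S|M'\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
For each $\rho\in\{0,\dots,W-1\}^\tau$, consider the mixed-integer program
\begin{equation}\label{eq:milp}
\begin{gathered}
 \mu\in(\rho+W\Z^\tau)\cap[0,mV]^\tau,\qquad E(\bar x)=b_0,\\
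 \bar x_j\in Q_j(b_j+C_j\rho),\qquad B_j\bar x_j=b_j+C_j\mu\qquad(j\in[n]).
\end{gathered}
\end{equation}
The set $Q_j(b)$ has an explicit linear description. It equals
$\conv H+\R_{\ge0}^t$, where $H$ consists of the vectors
$x\in\{0,\dots,M'-1\}^t$ with $B_jx\equiv b\pmod{M'}$. So~\eqref{eq:milp} has
$\tau$ integer variables and $O(n(M')^t)$ continuous ones.

If~\eqref{eq:milp} has a solution, we compute its lexicographically largest
$\mu$ by (F1) and binary search. We then test by (F2) whether this $\mu$ is
feasible. We accept if one of the tests succeeds.

\runin{Correctness.}
If we accept, the instance is a yes-instance by Lemma~\ref{lem:model}.
Conversely, consider a yes-instance. It has a lexicographically largest
feasible vector $\mu^*$. Let $\rho$ be its residue modulo $W$. Since $M'$
divides $W$, we have $Q_j(b_j+C_j\rho)=Q_j(b_j+C_j\mu)$ for all
$\mu\in\rho+W\Z^\tau$. By Lemma~\ref{lem:hull}, the vectors $\mu$ that occur
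in solutions of~\eqref{eq:milp} are exactly the fractionally feasible vectors
in $(\rho+W\Z^\tau)\cap[0,mV]^\tau$. They include $\mu^*$.

So the algorithm computes $\mu^*+W\xi$, where $\xi$ is zero or
lexicographically positive. In the second case, Lemma~\ref{lem:step} gives a
feasible vector that is lexicographically larger than $\mu^*$, which is
impossible. Hence the algorithm tests $\mu^*$ and accepts.

\runin{Running time.}
We have $t,\delta\le(\tau+V)^{O(\tau)}$, and the logarithms of $M'$ and $W$
are polynomial in $t$ and $\delta$. Therefore the number $W^\tau$ of programs,
the factor $(M')^t$ in their size, and the factors $2^{\tau^{O(1)}}$ and
$(tV)^{O(t^3)}$ from (F1) and (F2) are all at most
$2^{(\tau+V)^{O(\tau)}}$. The remaining factors are polynomial in $n+m$.
\end{proof}

A simpler algorithm works for all three notions. It shows that $n$ can also be
replaced by $\tau$ in the parameter $n+v_{\max}+k$ of~\cite{BDIJPS}.

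\begin{theorem}\label{thm:dp}
For $\beta\in\{\mathrm{EF},\mathrm{EF1},\mathrm{EFX}\}$, \realloc is solvable
in time $\min\{(k+1)^{T},T^{k}\}^{O(1)}\cdot(n+m)^{O(1)}$, where
$T=(V+1)^\tau$. In particular, it is in XP for $\tau+V$ and FPT for
$\tau+V+k$.
\end{theorem}

\begin{proof}
Moving $k$ goods changes the value of a bundle by at most $kV$. So each
threshold from Lemma~\ref{lem:thr} is within $kV$ of
$\min\{v_j(\sigma_j):\iota(j)=i\}$. We try all $(2kV+1)^\tau$ possibilities.

Fix $\mu$, and let $\mathcal S$ be the set of vectors in $\N^T$ with entry sum
at most $k$. Call $(g,r)\in\mathcal S^2$ \emph{admissible} for $a_j$ if
$g\le c_j$ and a bundle with counts $c_j-g+r$ satisfies~\eqref{eq:thr} for
$j$. We seek one admissible pair per agent with
$\sum_jg_j=\sum_jr_j\in\mathcal S$. A dynamic program goes through the agents
and stores the reachable pairs of partial sums in $\mathcal S^2$. It makes at
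most $n|\mathcal S|^4$ transitions.

\runin{Running time.}
We have $|\mathcal S|\le\min\{(k+1)^T,(T+1)^k\}$. By Bernoulli's inequality
and $V\tau\le T$, also $(2kV+1)^\tau\le\min\{(k+1)^{2T},T^{2k}\}$. Membership
in XP follows from $k\le m$.
\end{proof}

Finally, we return to the parameter $n+V$. The following is a direct
application of a known theorem.

\begin{observation}\label{obs:n}
For $\beta\in\{\mathrm{EF},\mathrm{EF1},\mathrm{EFX}\}$, \realloc is solvable
in time $(V+1)^{O(n^3)}\cdot m^{O(1)}$.
\end{observation}

\begin{proof}
Rohwedder~\cite[Corollary~8]{Roh} considers $d$ linear inequalities with
integer coefficients of absolute value at most $\Delta$, in nonnegative
integer variables that are divided into $P$ groups with prescribed sums. He
solves such systems in time $(d\Delta P)^{O(d)}$ times a polynomial in the
number of variables and the total of the prescribed sums.

We use one group for each initial owner and kind, with one variable per final
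owner. For each pair $j\ne j'$, guess $r\in\{0,\dots,V\}$, with $r=0$ for EF,
and require $v_j(\sigma'_{j'})-v_j(\sigma'_j)\le r$. For EF1 with $r>0$,
require that $\sigma'_{j'}$ has at least one good with $v_j(g)\ge r$. For EFX,
require that it has no good with $v_j(g)<r$. One more inequality expresses the
budget. There are at most $(V+1)^{n^2}$ guesses, and we have $d=O(n^2)$,
$\Delta=V$ and $P\le n(V+1)^n$.
\end{proof}

\section{Conclusion}

For EF and EF1, \realloc remains fixed-parameter tractable when the number of
agents is replaced by the number of distinct valuations. Under ETH, the
optimal parameter dependence is $2^{(\tau+v_{\max})^{\Theta(\tau)}}$. For EFX
the same replacement leads to $W[1]$-hardness, and the problem becomes FPT
again when the budget is also a parameter.

Two questions on EFX remain. Our reduction uses four valuations, so it does
not decide whether \reallocEFX is FPT in $v_{\max}$ for identical valuations.
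It also relies on goods of value zero, and we have not classified the variant
of EFX that disregards such goods.

\end{document}
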